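# Exact iteration complexity of the modified Armijo line search on compact Riemannian submanifolds for every order of smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Armijo line search of Sato, Yamakawa, and Aihara saves retractions by discarding every trial step that fails the Armijo condition in the ambient space. Its global convergence theorem gives no rate and leaves the search direction largely free. This study determines the best worst-case rate that any choice of directions can achieve.

Fix a compact $d$-dimensional submanifold without boundary and any retraction on it. Consider objectives with fixed bounds on their first $q\ge1$ derivatives and on the Lipschitz constant of the $q$th. We prove that the least number of iterations needed to reach gradient norm at most $\varepsilon$ has the exact worst-case order $\varepsilon^{-2+q/(q+d-1)}$. The lower bound holds even if the directions are chosen with complete knowledge of the objective. The upper bound asserts the existence of suitable directions.

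For Lipschitz continuous Hessians, the order is $\varepsilon^{-2d/(d+1)}$. Hence, for $d\ge4$, the modification excludes the rate $O(\varepsilon^{-3/2})$ that the standard line search permits when the Armijo constant is at most $1/2$.

**Keywords:** Riemannian optimization · Armijo line search · iteration complexity · lower bound · semialgebraic geometry

## 1 Introduction

This study concerns line search methods for minimizing $f\colon\mathbb R^n\to\mathbb R$ over a Riemannian submanifold $\mathcal M\subset\mathbb R^n$. Such methods use a retraction $R$ to update $x_{k+1}=R_{x_k}(\alpha_kp_k)$, and standard backtracking evaluates $R$ at every trial step [1]. Sato, Yamakawa, and Aihara [15] proposed testing the Armijo condition first at the ambient point $x_k+\alpha p_k$, and retracting only if this test is passed. They took directions of the form $p_k=-H_k^{-1}\operatorname{grad}f(x_k)$. Assuming a Lipschitz gradient, bounded iterates, and uniformly bounded and positive definite $H_k$, their convergence theorem gives $\liminf_k\|\operatorname{grad}f(x_k)\|=0$.

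The additional test can reject steps that the standard search would accept. Indeed, the two searches have different iteration counts in some experiments in [15, 17]. We therefore ask how fast the modified method can become if the directions are chosen as well as possible and the objective is smoother.

Existing complexity results do not answer this question. Riemannian steepest descent finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations [4], and cubic regularization needs $O(\varepsilon^{-3/2})$ iterations if the Hessian is Lipschitz continuous [2, 13]. The slow examples in [7] are designed for particular methods and have unbounded iterates. Oracle lower bounds are known in growing dimension [6, 10] and in fixed dimension [11, 16], but they rely on hiding the problem from the algorithm.

The work closest to ours is that of Jarre [12]. For a variant of Nesterov's Chebyshev–Rosenbrock function, he showed that every piecewise linear descent path achieving a fixed relative decrease has exponentially many segments in the dimension. Like ours, his bound applies to all directions. However, it concerns one function in each dimension, and it does not give the dependence on $\varepsilon$ in a fixed dimension.

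In this paper, we fix a compact $d$-dimensional submanifold without boundary and consider objectives bounded in $C^{q,1}$. Theorems 1 and 2 show that the shortest run of the modified method to an $\varepsilon$-stationary point has worst-case length
$$
\Theta\big(\varepsilon^{-2+\frac{q}{q+d-1}}\big)\qquad(d\ge1,\ q\ge1),
$$
with no logarithmic gap. For any fixed smoothness, the exponent tends to that of the steepest descent bound as $d$ grows.

The lower bound uses a stack of barriers that a descending sequence can pass only along long, thin ridges or valleys. Paired ridges and valleys were also used in [11] to avoid stationary points in a planar construction. The upper bound compares a winding number with an area estimate. It borrows polynomial approximation on small cubes from Yomdin [18] and the deformation of cycles onto a grid from Federer and Fleming [9].

Section 2 collects notation and known tools, and Section 3 defines the complexity. The lower and upper bounds are proved in Sections 4 and 5. Section 6 compares the two line searches, and Section 7 gives concluding remarks.

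## 2 Preliminaries

### 2.1 Notation and terminology

Throughout, $\mathcal M\subset\mathbb R^n$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$, with the induced metric. We fix a retraction, that is, a smooth map $R\colon T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. We also fix an integer $q\ge1$ and an Armijo constant $\tau\in(0,1)$.

The letters $c$ and $C$ denote positive constants depending only on $\mathcal M,R,q,\tau$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Compactness gives
$$
\|R_x(v)-x-v\|\lesssim\|v\|^2\qquad(x\in\mathcal M,\ v\in T_x\mathcal M,\ \|v\|\le1).\tag{1}
$$
Let $\mathcal N$ be a tubular neighborhood of $\mathcal M$ on which the nearest-point projection $\Pi$ is $2$-Lipschitz and has bounded derivatives of each order.

Let $\mathcal F_q$ be the set of $f\in C^q(\mathbb R^n)$ such that $\|\mathrm D^if\|\le1$ for $1\le i\le q$ and $\mathrm D^qf$ is $1$-Lipschitz. Other bounds reduce to these by scaling $f$. Every $f\in\mathcal F_q$ satisfies the Lipschitz gradient assumption (A1) of [15]. A point $x\in\mathcal M$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}f(x)\|\le\varepsilon$.

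### 2.2 Existing concepts and techniques in semialgebraic geometry

We call a semialgebraic set *tame* if the number and degrees of the polynomials defining it are bounded in terms of $n$ and $q$. The coefficients are unrestricted. A map is tame if its graph is. We use the following facts; see [3, 8] for (S1) and (S2), and [5, 14] for (S3).

**(S1)** A bounded number of Boolean operations and projections preserves tameness, and a tame family of nonempty sets has a tame selection. A tame map on an open set is $C^1$ outside a relatively closed tame set of smaller dimension. The domain of a tame function of one variable splits into at most $C$ points and intervals, and on each interval the function is $C^1$ and monotone.

**(S2)** A tame set has at most $C$ connected components. Any two points of a component are joined in it by a tame path.

**(S3)** (Yomdin–Gromov lemma.) A nonempty compact tame subset $Z$ of a unit cube with $\dim Z\le e$ is covered by the images of at most $C$ tame $C^2$ maps $(0,1)^e\to Z$ whose first and second derivatives are bounded by $C$.

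If $Z$ varies in a tame family, the maps in (S3) can be chosen jointly tame in the parameter. This follows by applying the selection in (S1) to the coefficients defining them.

## 3 Modified Armijo line search and its iteration complexity

### 3.1 Overview of the modified line search

**Definition 1.** A vector $v\in T_x\mathcal M$ is an *admissible step* if $\langle\operatorname{grad}f(x),v\rangle<0$ and
$$
f(x+v)\le f(x)+\tau\langle\operatorname{grad}f(x),v\rangle,\tag{2}
$$
$$
f(R_x(v))\le f(x)+\tau\langle\operatorname{grad}f(x),v\rangle.\tag{3}
$$
Let $N(f,x_0,\varepsilon)$ be the least number of updates $x_{k+1}=R_{x_k}(v_k)$, with admissible $v_k$, that lead from $x_0$ to an $\varepsilon$-stationary point. We set
$$
N_q(\varepsilon):=\sup\{N(f,x_0,\varepsilon)\mid f\in\mathcal F_q,\ x_0\in\mathcal M\}.
$$

The standard search requires only (3). Algorithm 3 of [15] backtracks from a length $\bar\alpha$ until both (2) and (3) hold, so its steps are admissible whenever $H_k$ is positive definite.

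Conversely, for any admissible $v_k$, some self-adjoint positive definite $H_k$ satisfies $H_k[v_k/\bar\alpha]=-\operatorname{grad}f(x_k)$. The algorithm then accepts $v_k$ at its first trial. Thus, $N(f,x_0,\varepsilon)$ is the least number of iterations, and also of retractions, over all positive definite choices of $H_k$.

### 3.2 Relation to quadratic decrease

We first show that a sufficiently large quadratic decrease implies admissibility.

**Lemma 1.** *There is a constant $\eta>0$ with the following property. If $f\in\mathcal F_q$ and $x,y\in\mathcal M$ satisfy $0<\|y-x\|^2\le2\eta(f(x)-f(y))$, then $y=R_x(v)$ for an admissible step $v$.*

*Proof.* Since $f$ is $1$-Lipschitz, $\|y-x\|\le2\eta$. For small $\eta$, the inverse function theorem and compactness give $v$ with $R_x(v)=y$ and $\|v\|\le2\|y-x\|$. Put $\Delta:=f(x)-f(y)$, so that $\|v\|^2\le8\eta\Delta$. By (1) and the Lipschitz continuity of $f$ and $\nabla f$,
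$$
|f(x+v)-f(y)|\le C\eta\Delta,\qquad|\langle\operatorname{grad}f(x),v\rangle+\Delta|\le C\eta\Delta.
$$
Hence, $v$ is admissible if $1-C\eta\ge\tau(1+C\eta)$. ∎

The next lemma allows us to make (2) enforce a quadratic decrease without changing $f$ on $\mathcal M$.

**Lemma 2.** *There exist a nonempty open set $O\subset\mathcal M$ and a smooth function $w\colon\mathbb R^n\to\mathbb R$, constant outside a compact set, such that $w=0$ on $\mathcal M$ and*
$$
w(x+v)\gtrsim\min\{\|v\|^2,1\}\qquad(x\in O,\ v\in T_x\mathcal M).
$$

*Proof.* Let $\bar x$ maximize $\|x\|$ on $\mathcal M$. Let $w_0$ be smooth, compactly supported, and equal to $\langle\bar x,z-\Pi(z)\rangle$ near $\mathcal M$. For each $x\in\mathcal M$, the function $v\mapsto w_0(x+v)$ on $T_x\mathcal M$ and its derivative vanish at $0$.

For $v\in T_{\bar x}\mathcal M$, the curve $\gamma(t)=\Pi(\bar x+tv)$ has maximal norm at $t=0$. Hence, $-\langle\bar x,\gamma''(0)\rangle\ge\|v\|^2$. By continuity, there is $r>0$ such that $w_0(x+v)\ge\|v\|^2/4$ for $x$ near $\bar x$ and $\|v\|\le r$.

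The plane $\bar x+T_{\bar x}\mathcal M$ meets $\mathcal M$ only at $\bar x$. Therefore, $\operatorname{dist}(x+v,\mathcal M)\ge c$ for $x$ near $\bar x$ and $\|v\|\ge r$. We obtain $w$ by adding to $w_0$ a nonnegative smooth function that vanishes on $\mathcal M$ and equals a large constant at distance at least $c$ from $\mathcal M$. ∎

## 4 Lower bound for arbitrary search directions

We first construct a function on a large cylinder and then transfer it to $\mathcal M$.

### 4.1 Construction of the barriers

If $d=1$, let $Y$ be a point. If $d\ge2$, let $Y$ be the sphere $S^{d-1}$ with a smooth rotationally symmetric metric in which the poles are at distance $3$ and the unit balls around them are flat. Let $Y_h$ be $Y$ with all distances multiplied by $1/h$. We denote points of $\mathbb R\times Y_h$ by $(\xi,y)$.

**Proposition 1.** *There is a constant $r_0>0$ such that, for all sufficiently small $h>0$, some smooth function $\Phi$ on $\mathbb R\times Y_h$ has the following properties.*

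1. *$|\Phi-\xi|\le11$, and the derivatives of $\Phi$ of orders $1,\dots,q+1$ are bounded by $C$.*
2. *$\|\operatorname{grad}\Phi\|\gtrsim h^{d-1}$ everywhere.*
3. *Suppose that a finite sequence starts at $\xi=0$, ends at $|\xi|>1/(2h)$, and has consecutive distances at most $r_0$. If $\Phi$ is nondecreasing along it, then these distances sum to at least $ch^{-d}$.*

*Proof.* For $d=1$, take $\Phi=\xi$. In the following, let $d\ge2$.

*Step 1: A long curve.* Take a lattice path that starts at the origin and visits each point of $\{0,\dots,\lfloor1/(2h\sqrt d)\rfloor\}^{d-1}$ once. In $\mathbb R\times\mathbb R^{d-1}$, follow this path in the hyperplane $\xi=0$, move to $\xi=1$, follow it backward, and continue along the $\xi$-axis to $\xi=8$. Periodic repetition gives a self-avoiding lattice path of length $S\asymp h^{1-d}$ per period.

Parametrize this path by arc length $s$, with $s=0$ at the origin, and convolve it with a fixed nonnegative even mollifier supported in $[-1/10,1/10]$. The resulting curve $\Gamma$ has bounded derivatives, has a nondecreasing first coordinate $\Gamma^1$, and satisfies
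$$
\|\Gamma(s)-\Gamma(s')\|\gtrsim\min\{|s-s'|,1\}.\tag{4}
$$
Replace $\Gamma^1(s)$ with $(1-\theta)\Gamma^1(s)+8\theta s/S$ for a small constant $\theta>0$. The change and its derivatives are $O(\theta)$, so (4) persists. We now have $(\Gamma^1)'\gtrsim h^{d-1}$, and the curve leaves the axis only where $\xi\in[-1/4,5/4]+8\mathbb Z$.

By (4) and the derivative bounds, there is a constant $r_0\le1/10$ such that the parameter of the nearest point of $\Gamma$ is smooth, with bounded derivatives, within distance $3r_0$ of $\Gamma$.

Place copies $\Gamma_-$ and $\Gamma_+$ in the flat parts of $\mathbb R\times Y_h$ around the south and north poles. We call their $r_0$-neighborhoods the *tubes*. Let $\chi_\pm$ be a fixed smooth nonincreasing function of the distance to $\Gamma_\pm$, equal to $1$ up to distance $r_0/2$ and to $0$ from distance $r_0$ onward. Put $\chi:=\chi_-+\chi_+$.

*Step 2: The function.* We call the sets $L_i:=\{8i-1\le\xi\le8i+2\}$ the *layers*. Outside the layers, $\chi_\pm$ depends only on the distance of $y$ from the corresponding pole. Fix smooth periodic functions $b_0$ and $b_1$ of $\xi$ such that

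- $|b_0|\le10$, and $b_0=10(-1)^i$ on $[8i-2,8i+3]$;
- $0\le b_1\le1$, $|b_1'|\le2$, $b_1=0$ on the layers, and $b_1=1$ on $[8i+3,8i+6]$.

Let $\psi(y)\in[0,1/4]$ be $h/12$ times the distance from the south pole in $Y_h$. Define
$$
b:=b_0+b_1\psi,\qquad\Phi:=\xi+(1-\chi)b-11\chi_-+11\chi_+.
$$
The factor $(1-\chi)b_1$ vanishes within distance $r_0/2$ of the two polar axes, where $\psi$ is singular. Thus, $\Phi$ is smooth and Property 1 holds.

*Step 3: The gradient.* In a layer, $b$ is constant, so $\partial_\xi\Phi=1$ outside the tubes. At a point of a tube in a layer, differentiate along the unit tangent at the nearest point of $\Gamma_\pm$. The derivative of $\chi_\pm$ is zero, and that of $\xi$ is at least $ch^{d-1}$.

Outside the layers,
$$
\partial_\xi\Phi=1+(1-\chi)(b_0'+b_1'\psi).
$$
If this is less than $1/2$, then $b_0'\ne0$, $b_1=1$, and $1-\chi\gtrsim1$. In this case, the derivative $\partial$ in the northward unit direction satisfies
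$$
\partial\Phi=(1-\chi)h/12-(11+b)\,\partial\chi_-+(11-b)\,\partial\chi_+\gtrsim h,
$$
because $\partial\chi_-\le0\le\partial\chi_+$ and $|b|<11$. Since $h\ge h^{d-1}$, Property 2 follows.

*Step 4: The length.* Property 1 and monotonicity keep the sequence in $\{\xi\ge-22\}$. Hence, it ends at $\xi>1/(2h)$.

Fix $i\ge1$ with $16i+13\le1/(2h)$. Consider the part of the sequence between its first visits to $\{\xi\ge16i-3\}$ and $\{\xi\ge16i+13\}$. Outside the tubes, we have $\Phi\ge16i+9$ in $L_{2i}$ and $\Phi\le16i$ in $L_{2i+1}$.

Let $z$ be the first point with $\xi\ge16i+4$. If $\Phi(z)<16i+9$, all earlier points in $L_{2i}$ lie in the tubes. Otherwise, all later points in $L_{2i+1}$ lie in the tubes. In either case, this part of the sequence crosses a whole layer inside the tubes.

The steps are too short to switch tubes. During the crossing, the nearest-point parameter changes by at least $ch^{1-d}$, so the distance traveled is also at least $ch^{1-d}$. Summation over $i$ proves Property 3. ∎

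### 4.2 Lower bound on the number of iterations

The following theorem uses only a weak consequence of (2).

**Theorem 1.** *For every sufficiently small $\varepsilon>0$, there exist $f\in\mathcal F_q\cap C^\infty$ and $x_0\in\mathcal M$ with the following property. If $x_{k+1}=R_{x_k}(v_k)$ and $f(x_k+v_k)\le f(x_k)$ for $0\le k<N$, and $x_N$ is $\varepsilon$-stationary, then*
$$
N\gtrsim\varepsilon^{-2+q/(q+d-1)}.
$$
*In particular, $N_q(\varepsilon)\gtrsim\varepsilon^{-2+q/(q+d-1)}$.*

*Proof.* Take $O$ and $w$ from Lemma 2, and scale $w$ so that its derivatives of orders $1,\dots,q+1$ have norm at most $1/2$. Fix an embedding of $[-3,3]\times Y$ into $O$, with coordinates $(s,y)$. Let $\zeta$ be a smooth cutoff supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For a small constant $\kappa>0$, set
$$
F(s,y):=-\kappa h^{q+1}\zeta(s)\Phi(s/h,y).
$$
Extend $F$ by zero to $\mathcal M$, and then to $\mathbb R^n$ as $F\circ\Pi$ times a fixed cutoff. By Property 1, its derivatives of orders up to $q+1$ are $O(\kappa)$, and $|F|+\|\nabla F\|\lesssim\kappa h^q$. Hence, $f:=w+F$ belongs to $\mathcal F_q$ for small $\kappa$.

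Suppose that $x\in O$ and $f(x+v)\le f(x)$, and put $x':=R_x(v)$. Since $w(x+v)\le2\sup|F|$, Lemma 2 implies $\|v\|\le1$ for small $\kappa$. Then (1) yields
$$
F(x)\ge c\|v\|^2+F(x+v)\ge F(x')+(c-C\kappa h^q)\|v\|^2.
$$
Consequently, for small $\kappa$,
$$
\|x'-x\|^2\lesssim F(x)-F(x'),\qquad\|x'-x\|\lesssim\kappa h^q\le\kappa h.\tag{5}
$$
Fix $\kappa$ so small that such a step from $\{|s|\le1/2\}$ stays in $\{|s|<1\}$ and has length at most $r_0$ in $\mathbb R\times Y_h$.

By Property 2, $\|\operatorname{grad}f\|\gtrsim h^{q+d-1}$ on $\{|s|\le1\}$. Choose $h\asymp\varepsilon^{1/(q+d-1)}$ so that this region contains no $\varepsilon$-stationary point, and take $x_0$ with $s=0$.

Let $N'\le N$ be the first index with $|s|>1/2$. By (5), Property 3 applies to $x_0,\dots,x_{N'}$. Therefore,
$$
\sum_{k<N'}\|x_{k+1}-x_k\|\gtrsim h^{1-d},\qquad\sum_{k<N'}\|x_{k+1}-x_k\|^2\lesssim h^q.
$$
The Cauchy–Schwarz inequality gives $N'\gtrsim h^{2-2d-q}\asymp\varepsilon^{-2+q/(q+d-1)}$. ∎

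## 5 Matching upper bound

Fix $f\in\mathcal F_q$, a sufficiently small $\varepsilon>0$, and a point $x_0$ that is not $\varepsilon$-stationary. Put
$$
h:=\varepsilon^{1/(q+d-1)},\qquad\mu:=h^q,\qquad\delta:=h^{q+1},\qquad\lambda:=K\delta/\varepsilon^2,
$$
where $K\ge8$ is a constant chosen below. Until then, all implied constants are independent of $K$. Note that
$$
\varepsilon\le\mu,\qquad\delta/\varepsilon=h^{2-d},\qquad\lambda\ge Kh/\mu.\tag{6}
$$

### 5.1 The cost of descent and its local properties

For $y\in\mathcal N$, let $T(y):=f(x_0)-f(\Pi(y))$. On a ball or cube in $\mathcal N$ of size $r\lesssim h$, the Taylor polynomial $P$ of $T$ of degree $q$ at the center satisfies
$$
|T-P|\lesssim\mu r,\qquad\|\nabla(T-P)\|\lesssim\mu,\qquad\operatorname{Lip}\nabla(T-P)\lesssim\mu/r.\tag{7}
$$

We next define a Lipschitz continuous substitute for the number of steps. Let $\eta$ be as in Lemma 1, and let $B\ge1$. We allow two kinds of links from $x\in\mathcal M$ to $y\in\mathcal M$:

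- a *descent link* requires $0<\|y-x\|^2\le\eta(f(x)-f(y))$ and costs $\|y-x\|^2/(f(x)-f(y))$;
- a *penalty link* is always available and costs $B\|y-x\|$.

For $y\in\mathcal N$, let $U(y)$ be the infimum of the total cost of finite sequences of links from $x_0$ to $\Pi(y)$. Then $U(x_0)=0$, and $U$ is $2B$-Lipschitz. No implied constant below depends on $B$.

Along any curve $y(\cdot)$ in $\mathcal N$, wherever the three derivatives exist,
$$
(U\circ y)'\,(T\circ y)'\le4\|y'\|^2.\tag{8}
$$
Indeed, if $(T\circ y)'(t)>0$, then $\Pi(y(t))$ and $\Pi(y(t+s))$ form a descent link for small $s>0$. The case of a negative derivative follows by reversing the parameter.

The first lemma limits how often $T$ and $U$ can increase together within one cube.

**Lemma 3.** *There is a constant $C_1$ with the following property. If a cube $Q\subset\mathcal N$ of side $h$ contains more than $C_1$ points whose $T$-values differ pairwise by at least $\delta$, then two of them satisfy*
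$$
T(y)<T(y'),\qquad U(y')-U(y)\le C_1h/\mu.
$$

*Proof.* Rescale $Q$ to $[0,1]^n$, and divide $T$ and $P$ by $\delta$. By (7), $|T-P|$ and $\|\nabla(T-P)\|$ are now bounded by a constant $C_0\ge1$. In particular, an interval of length $\ell$ contains the $P$-values of at most $\ell+2C_0+1$ of the given points.

By (S3), the nonempty level sets $Q\cap\{P=t\}$ are parametrized by at most $C$ jointly tame maps $\varphi(t,\theta)$, where $\theta\in(0,1)^n$ and $\|\partial_\theta\varphi\|\lesssim1$. We show that these maps vary slowly in $t$ outside a small set, using an argument familiar from proofs of (S3).

Fix one map $\varphi$. Let $\Omega$ be a tame open set on which it is $C^1$ and whose complement in the domain has dimension at most $n$. Define
$$
E:=\{t\mid\|\partial_t\varphi(t,\theta)\|>1/(4C_0)\text{ for some }\theta\text{ with }(t,\theta)\in\Omega\},
$$
and choose a tame witness $\theta(t)$ for $t\in E$. By (S1), bounded tame functions of one variable have bounded variation. The chain rule therefore gives
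$$
\frac{|E|}{4C_0}\le\int_E\Big(\Big\|\frac{d}{dt}\varphi(t,\theta(t))\Big\|+C\|\theta'(t)\|\Big)dt\lesssim1.
$$

If $\varphi(\cdot,\theta)$ is discontinuous at $t$, the same holds for all nearby $\theta$, because $\varphi$ is uniformly Lipschitz in $\theta$. The complement of $\Omega$ then has an $n$-dimensional fiber over $t$. This occurs for at most $C$ values of $t$, which we add to $E$.

For a dense set of $\theta$, only finitely many points $(t,\theta)$ lie outside $\Omega$. Hence, on each interval of the domain disjoint from $E$, the map $\varphi(\cdot,\theta)$ is $1/(4C_0)$-Lipschitz for these $\theta$, and thus for all $\theta$.

The union of the sets $E$ over all the maps consists of at most $C$ points and intervals of total length at most $C$. If $C_1$ is large, the pigeonhole principle yields two given points $\varphi(t_1,\theta_1)$ and $\varphi(t_2,\theta_2)$, for the same map $\varphi$, such that $[t_1,t_2]$ avoids this union and $t_2-t_1$ exceeds any prescribed constant.

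Interpolate $\theta$ affinely in $t$, and put $y(t):=\varphi(t,\theta(t))$. This curve has speed at most $1/(2C_0)$, so $(T\circ y)'\ge1/2$ almost everywhere. It is tame and hence has length at most $C$. In the rescaled variables, (8) gives
$$
(U\circ y)'\le8(h^2/\delta)\|y'\|^2\le8(h/\mu)\|y'\|.
$$
Integration proves the claim. ∎

We now study the Lipschitz map $\Psi:=(T,U)\colon\mathcal N\to\mathbb R^2$. A *cycle* is a finite sum of rectifiable paths in $\mathcal N$, with coefficients modulo $2$, whose boundary is zero. For a cycle $\sigma$, the image $\Psi(\sigma)$ has zero area and has a winding number modulo $2$ around every point outside it. Subdividing or reversing paths does not affect this number.

Given an axis-parallel rectangle $\mathcal R$ of height $2\lambda$, define
$$
A(\sigma):=\operatorname{area}\{z\in\mathcal R\mid\Psi(\sigma)\text{ has odd winding number around }z\}.
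$$
Then $A(\sigma+\sigma')\le A(\sigma)+A(\sigma')$. Points of odd winding number lie in the convex hull of $\Psi(\sigma)$. They also lie in $\Psi(X)$ whenever $\sigma$ is null-homologous modulo $2$ in $X$.

**Lemma 4.** *Let $\sigma$ be a cycle consisting of at most $C$ tame paths in a ball of radius $r\lesssim h$ contained in $\mathcal N$. If either the width of $\mathcal R$ or the oscillation of $T$ on $\sigma$ is $O(\mu r)$, then*
$$
A(\sigma)\lesssim r\sqrt{\lambda\mu r}.
$$

*Proof.* Let $X$ be the cone over $\sigma$ from the center of the ball. It is tame, contractible, and of dimension at most $2$. The points counted by $A(\sigma)$ lie in $\Psi(X)$, and their first coordinates lie in an interval of length $O(\mu r)$. By (7), they lie in $\Psi(X')$, where $X':=X\cap\{P\in I\}$ for a closed interval $I$ of length $O(\mu r)$.

Apply (S3) to the graph of $P$ over $X'$, rescaled to a unit cube. This covers $X'$ by at most $C$ maps $\varphi$ defined on $(0,1)^2$. The first two derivatives of $\varphi$ are $O(r)$, and those of $P\circ\varphi$ are $O(\mu r)$. By (7), the vector field $a:=\nabla(T\circ\varphi)$ and its Lipschitz constant are both $O(\mu r)$.

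Let $u_0$ be the second coordinate of the center of $\mathcal R$. Let $V$ be $U\circ\varphi-u_0$ truncated to $[-\lambda,\lambda]$, and put $b:=\nabla V$. By (8), almost everywhere,
$$
\langle a,v\rangle\langle b,v\rangle\le\Lambda\|v\|^2\quad\text{for all }v\in\mathbb R^2,\qquad\Lambda:=Cr^2.
$$
The largest eigenvalue of the quadratic form on the left is $(\|a\|\|b\|+\langle a,b\rangle)/2$. It follows that
$$
\det(a,b)^2=\big(\|a\|\|b\|+\langle a,b\rangle\big)\big(\|a\|\|b\|-\langle a,b\rangle\big)\le4\Lambda\big(\Lambda-\langle a,b\rangle\big).
$$
Since $|V|\le\lambda$, integration by parts on the square gives $|\int\langle a,b\rangle|\lesssim\lambda\mu r$. Using $r\lesssim h\le\lambda\mu$, we obtain
$$
\int\det(a,b)^2\lesssim r^4+\lambda\mu r^3\lesssim\lambda\mu r^3.
$$
By the area formula, the part of $\mathcal R$ covered by $\Psi\circ\varphi$ has area at most $\int|\det(a,b)|\lesssim r\sqrt{\lambda\mu r}$. Summing over the maps $\varphi$ completes the proof. ∎

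### 5.2 Upper bound on the number of iterations

Let $\gamma\colon[0,t_*]\to\mathcal M$ solve
$$
\gamma'=-\operatorname{grad}f(\gamma)/\|\operatorname{grad}f(\gamma)\|^2,\qquad\gamma(0)=x_0,
$$
until it first reaches an $\varepsilon$-stationary point $x_*$. Then $T(\gamma(t))=t$ and $\|\gamma'\|\le1/\varepsilon$. The time $t_*$ is finite because $f$ is bounded on $\mathcal M$.

**Proposition 2.** *We have $U(x_*)\lesssim\mu/\varepsilon^2$, uniformly in $B$.*

*Proof.* Put $m:=\lfloor U(x_*)/(4\lambda)\rfloor$. It suffices to show that $m\lesssim1/h$ for a sufficiently large constant $K$.

*Step 1: Rectangles along the curve.* Let $u:=U\circ\gamma$. For $0\le j\le m$, let $t_j$ be the first time at which $u=4j\lambda$. By (8), $u'\le4/\varepsilon^2$ almost everywhere. Hence, for $j\ge1$, we have $t_j-t_{j-1}\ge K\delta$ and
$$
4j\lambda-\lambda/2\le u\le4j\lambda\quad\text{on }I_j:=(t_j-\delta,t_j).\tag{9}
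$$
Define $\mathcal R_j:=I_j\times(4j\lambda-\lambda,4j\lambda+\lambda)$.

Let $\mathcal N_h$ be the closed $3\sqrt n\,h$-neighborhood of $\mathcal M$, which deformation retracts onto $\mathcal M$. Let $\mathcal Q$ be the set of closed cubes of the lattice $h\mathbb Z^n$ that meet $\mathcal N_h$. Then $|\mathcal Q|\lesssim h^{-d}$.

We call $Q\in\mathcal Q$ *active for $j$* if $\Psi(Q)$ meets $\mathcal R_j$. From one rectangle to any later one, $T$ increases by at least $\delta$ and $U$ increases by more than $2\lambda$. Taking $K\ge C_1$, we conclude from (6) and Lemma 3 that each cube is active for at most $C_1$ indices.

*Step 2: Choice of one rectangle.* For each point $y$, fix a nearest lattice point $y^\sharp$. Suppose that $e$ is a path from $y$ to $y'$ in a ball of radius $\sqrt n\,h$ centered on $\mathcal M$. Let $e^\sharp$ be a shortest lattice path from $y^\sharp$ to $y'^\sharp$. The cycle
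$$
\sigma_e:=e+[y,y^\sharp]+e^\sharp+[y',y'^\sharp]\tag{10}
$$
lies in the concentric ball of radius $3\sqrt n\,h$, which is contained in $\mathcal N_h$.

Take a minimizing geodesic from $x_*$ to $x_0$ and a fixed finite family of smooth loops generating $H_1(\mathcal M;\mathbb Z/2)$. Cut these curves into $O(1/h)$ pieces $e$ of length at most $h$, and replace each piece with $e^\sharp$. We obtain lattice cycles $\beta_1,\dots,\beta_l$ generating $H_1(\mathcal N_h;\mathbb Z/2)$. After adding $[x_*,x_*^\sharp]$ and $[x_0^\sharp,x_0]$, we also obtain a path $\beta_0$ from $x_*$ to $x_0$.

These paths are covered by $O(1/h)$ cubes of $\mathcal Q$. Thus, their images under $\Psi$ meet at most $C_2/h$ rectangles, for a constant $C_2\ge1$.

Suppose, for a contradiction, that $m\ge2C_2/h$. At least $1/h$ rectangles then miss all the sets $\Psi(\beta_i)$. By averaging, one of them, say $\mathcal R_j$, has only $O(h^{1-d})$ active cubes. From now on, $A$ refers to this rectangle.

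Consider any cycle
$$
\sigma=\gamma+\beta_0+\sum_{i=1}^la_i\beta_i,\qquad a_i\in\mathbb Z/2.
$$
Its image meets $\mathcal R_j$ exactly in the graph of $u$ over $I_j$, which is traversed once. The winding numbers above and below the graph therefore have different parities. By (9),
$$
A(\sigma)\ge\lambda\delta/2.\tag{11}
$$
We will contradict (11) for a suitable choice of the $a_i$.

*Step 3: The early and late parts of $\gamma$.* Let $C_0\delta$ bound $|T-P_Q|$ on each cube $Q$, where $P_Q$ is its Taylor polynomial. Put
$$
t_-:=\max\{0,t_j-\delta-2C_0\delta\},\qquad t_+:=\min\{t_*,t_j+2C_0\delta\}.
$$
If $t_->0$, the curve $\gamma|_{[0,t_-]}$ is covered by the compact tame sets $Q\cap\{P_Q\le t_-+C_0\delta\}$, where $Q$ meets $\mathcal M$. On these sets, $T\le t_j-\delta$.

By connectedness, there is a sequence of distinct components of these sets, with consecutive ones intersecting, that leads from $x_0$ to $\gamma(t_-)$. By (S2), these two points are joined in $\{T\le t_j-\delta\}$ by a path $\omega_-$ made of tame pieces, with at most $C$ pieces assigned to each cube. The convex hull property gives
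$$
A(\gamma|_{[0,t_-]}+\omega_-)=0.
$$
If $t_-=0$, we omit $\omega_-$. In the same way, we replace $\gamma|_{[t_+,t_*]}$ with a path $\omega_+$ in $\{T\ge t_j\}$.

*Step 4: The middle part of $\gamma$.* Divide $[t_-,t_+]$ into
$$
m_0:=\lceil(t_+-t_-)/(\varepsilon h)\rceil\lesssim h^{1-d}
$$
equal intervals, and bisect them repeatedly. At level $i\ge0$, put $r:=2^{-i}h$. Each interval $[t,t']$ at this level has length at most $\varepsilon r\le\mu r$. The corresponding arc of $\gamma$ thus lies in the tame set
$$
\{y\mid\|y-\gamma(t)\|\le r,\ |P(y)-t|\le C\mu r\},
$$
where $P$ is the Taylor polynomial at $\gamma(t)$. By (S2), we can replace the arc with a tame path in this set having the same endpoints. Let $\omega_i$ be the sum of these $2^im_0$ paths.

The cycle $\omega_i+\omega_{i+1}$ is a sum of $2^im_0$ triangles. Each lies in a ball of radius $2r$, and $T$ oscillates by $O(\mu r)$ on it. Lemma 4 yields
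$$
A(\omega_i+\omega_{i+1})\lesssim2^im_0\,r\sqrt{\lambda\mu r}=2^{-i/2}m_0h\sqrt{\lambda\delta}.
$$
Moreover, the convex hull property gives
$$
A(\gamma|_{[t_-,t_+]}+\omega_i)\lesssim2^im_0(Br)^2\to0\qquad(i\to\infty).
$$
Hence, $\omega:=\omega_-+\omega_0+\omega_+$ satisfies
$$
A(\gamma+\omega)\lesssim h^{2-d}\sqrt{\lambda\delta}.\tag{12}
$$

*Step 5: Filling on the lattice.* The width of $\mathcal R_j$ is $\mu h$. For each tame piece $e$ of $\omega$, Lemma 4 therefore gives $A(\sigma_e)\lesssim h\sqrt{\lambda\delta}$. Furthermore, $A(\sigma_e)=0$ unless the ball containing (10) meets an active cube. There are $O(h^{1-d})$ such pieces in $\omega_\pm$, and there are $m_0$ pieces in $\omega_0$. Thus,
$$
\sum_eA(\sigma_e)\lesssim h^{2-d}\sqrt{\lambda\delta}.\tag{13}
$$

After cancellation, the cycle $\sigma^\sharp:=\sigma+(\gamma+\omega)+\sum_e\sigma_e$ consists of lattice edges in $\mathcal N_h$. Choose the $a_i$ so that it is null-homologous in $\mathcal N_h$, and hence in the cubical complex formed by $\mathcal Q$. Since the coefficients are modulo $2$, it is a sum of boundaries of *distinct* two-dimensional faces.

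Only faces of active cubes contribute to $A$. There are $O(h^{1-d})$ of them, and each contributes $O(h\sqrt{\lambda\delta})$ by Lemma 4. Together with (6), (12), and (13), this gives
$$
A(\sigma)\lesssim h^{2-d}\sqrt{\lambda\delta}=\frac{\delta}{\varepsilon}\sqrt{\lambda\delta}=\frac{\lambda\delta}{\sqrt K}.
$$
For a sufficiently large constant $K$, this contradicts (11). Therefore, $m<2C_2/h$ and $U(x_*)<4\lambda(m+1)\lesssim\mu/\varepsilon^2$. ∎

It remains to remove the penalty links.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$, we have $N_q(\varepsilon)\lesssim\varepsilon^{-2+q/(q+d-1)}$. Consequently,*
$$
N_q(\varepsilon)\asymp\varepsilon^{-2+q/(q+d-1)}.
$$

*Proof.* By Proposition 2, there is $J\asymp\mu/\varepsilon^2$ such that, for every $B$, some sequence of links from $x_0$ to $x_*$ costs at most $J$. Each descent link costs at most $\eta$. We can thus cut the sequence into $N:=\lfloor J/\eta\rfloor+1$ consecutive, possibly empty blocks, each with total descent cost at most $2\eta$.

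Consider a block from $x$ to $y$, and let $\Delta\ge0$ be the total decrease of $f$ over its descent links. Its penalty links have total length at most $J/B$. Since $f$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives
$$
\Delta\le f(x)-f(y)+J/B,\qquad\|y-x\|\le\sqrt{2\eta\Delta}+J/B.
$$
Let $B\to\infty$. By compactness, the endpoints of the blocks converge along a subsequence to points $x_0,x_1,\dots,x_N=x_*$ satisfying
$$
\|x_{k+1}-x_k\|^2\le2\eta\big(f(x_k)-f(x_{k+1})\big).
$$
After repeated points are deleted, Lemma 1 realizes each move as an admissible step. Finally, $\mu/\varepsilon^2=\varepsilon^{-2+q/(q+d-1)}$, and Theorem 1 gives the reverse bound. ∎

## 6 Comparison with the standard Armijo line search

We now show that (2) can slow the method by a power of $\varepsilon$. The first assertion below follows from the usual analysis of cubic regularization [2, 13]; we include the argument to verify (3).

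**Corollary 1.** *Let $q\ge2$ and $\tau\le1/2$. For every $f\in\mathcal F_q$ and $x_0\in\mathcal M$, an $\varepsilon$-stationary point can be reached by $O(\varepsilon^{-3/2})$ steps along descent directions satisfying (3). If (2) is also required, this uniform bound holds if and only if $d\le q+1$.*

*Proof.* At a point $x$ with $g:=\operatorname{grad}f(x)\ne0$, let $H$ be the Hessian of $f\circ R_x$ at $0$. For a large constant $\varsigma$, let $v$ minimize
$$
\langle g,v\rangle+\tfrac12\langle Hv,v\rangle+\tfrac{\varsigma}{3}\|v\|^3
$$
on $T_x\mathcal M$. By [13], the operator $H+\varsigma\|v\|\,\mathrm{id}$ is positive semidefinite and maps $v$ to $-g$. Thus, $\langle g,v\rangle<0$ and $\varsigma\|v\|^2\le1+C\|v\|$.

For large $\varsigma$, the step $v$ therefore lies in a fixed small ball on which $\mathrm DR_x$ is uniformly invertible and $f\circ R_x$ has a uniformly Lipschitz Hessian. Taylor's theorem gives
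$$
f(R_x(v))-f(x)\le\tfrac12\langle g,v\rangle-\|v\|^3,\qquad\|\operatorname{grad}f(R_x(v))\|\lesssim\|v\|^2.
$$
Hence, (3) holds, and every step that does not end at an $\varepsilon$-stationary point decreases $f$ by at least $c\varepsilon^{3/2}$. This proves the first assertion. The second follows from Theorem 2, since $2-q/(q+d-1)\le3/2$ is equivalent to $d\le q+1$. ∎

**Remark 1.** The objective in Theorem 1 depends on $\varepsilon$, and its values off $\mathcal M$ are essential. The theorem applies when (2) is tested on the given ambient function, as in [15]. Theorem 2 does not provide an efficient rule for computing the directions, and its operators $H_k$ need not satisfy the uniform bounds (A3) of [15].

## 7 Concluding remarks

For a fixed compact submanifold without boundary, we determined the best worst-case iteration count compatible with the modified Armijo line search on $\mathcal F_q$. Its exponent depends only on the dimension and the order of smoothness. Relative to the bound $O(\varepsilon^{-2})$ for steepest descent, no choice of directions or fixed retraction can gain more than a factor of order $\varepsilon^{-q/(q+d-1)}$, and suitable directions attain this gain. Whether such directions can be found with a comparable number of evaluations of $f$ and its derivatives is not addressed here.
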